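\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{theoremAlph}{Theorem}
\renewcommand{\thetheoremAlph}{\Alph{theoremAlph}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\FD}{\mathrm{FD}}

\title{\textbf{The Accuracy Transition of Spectral Analysis:\\ Critical Exponents for the Circular Ensembles}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Filter diagonalization is expected to succeed as long as the number of frequencies stays below the essential dimension $2WT/\pi$. We determine what happens at this threshold in the standard model of a quantum chaotic signal: $N$ frequencies from the circular $\beta$-ensemble, with Dirichlet amplitudes, observed at the integer times $|t|\le n$. The threshold is the Heisenberg time $n=N$. Let $R=N/(|n-N|+1)$. Our results concern a typical frequency and hold in probability as $R\to\infty$.

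For $n<N$ and exact data, the smallest error that any method can attain is $R^{-2/\beta+o(1)}$ mean spacings, with log-normal fluctuations. Filter diagonalization on the full band attains it. For $n\ge N$, the first-order sensitivity to noise exceeds that of an isolated frequency by the factor $R^{(\sqrt{8/\beta}-1)_++o(1)}$. The detectability of a frequency has a third exponent, which vanishes exactly for $\beta\ge2$. For independent uniform frequencies, the sensitivity factor is instead $\exp(\min(R,\sqrt N)^{1+o(1)})$.
\end{abstract}

\section{Spectral Analysis at the Essential Dimension}

\subsection{Introduction}

How long must a signal $C(t)=\sum_k|a_k|^2e^{i\omega_kt}$ be observed before its frequencies can be determined? Stroschein \cite{S} approached this question through prolate spheroidal wave functions. If the signal is known on $[-2T,2T]$, a band of width $2W$ accommodates about $2WT/\pi$ well concentrated filters. His error bound for filter diagonalization becomes very small when fewer filters than this suffice. In \cite{SCR,SR} this is interpreted as a sharp \emph{accuracy transition} at the spectral density $T/\pi$.

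Three things are needed to establish such a transition. The error bound divides by an eigenvalue of the Gram matrix, so the conditioning has to be predicted from the spectrum. The density alone does not do this, as is pointed out in \cite{SCR}. Next, the breakdown of one upper bound does not show that all methods fail, so a converse is required. Finally, one wants to know how the accuracy behaves as the threshold is approached. This decides how much observation time can actually be saved.

We settle these three points for a typical frequency of the circular ensembles, which model the spectra of periodically driven quantum chaotic systems. The transition occurs at the predicted place. It is continuous, with power laws on both sides, and the exponents depend on the strength of level repulsion.

\subsection{Related Work}

The rule that the necessary signal length is set by the average density of frequencies goes back to numerical work on harmonic inversion \cite{MT,Main}. Rigorous stability results usually assume a minimal separation \cite{Moitra} or a prescribed cluster geometry \cite{BGY}. The smallest gap of a Haar unitary matrix of size $N$ is of order $N^{-4/3}$ \cite{BB}. Bounds in terms of this gap therefore start at times of order $N^{4/3}$, far beyond the threshold. The description of first-order sensitivities through Hermite interpolation is classical, see \cite{BY}.

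Potential theory identifies the eigenvalues that Krylov methods find with exponential accuracy \cite{Ku,HKV}. For a uniform density it gives the exponential rate zero before the threshold, and it does not see the power laws studied here. Exactly at the threshold, the closest results are those of Ghosh \cite{Gh} and Bufetov \cite{Bu} on the completeness and the excess of exponentials with frequencies from the sine process. They correspond to the marginal case $q=1$, $\beta=2$ of Theorem~\ref{thm:after}.

Our proofs rest on the matrix models of Killip and Nenciu \cite{KN} and on their Pr\"ufer phases \cite{KS}. The change of measure in Section~\ref{sec:before} is of the kind used in \cite{BNR,VV}. The Bernstein--Szeg\H{o} densities appear as a martingale in \cite{CN}, and power-law eigenvectors of related tridiagonal models are found in \cite{BFS}. The maximum of the characteristic polynomial over the whole circle was predicted in \cite{FHK} and determined in \cite{ABB,CMN}. A local analogue for the counting function is given in \cite{HP}. We need local estimates that are uniform in $N$. We prove them by the truncated second moment method of these papers, in the form given by Berestycki \cite{Be}. To our knowledge, the exponents for frequency estimation obtained below are new.

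\subsection{Result Highlights}

Fix $\beta>0$ and let $N\ge2$.

\begin{definition}[$\beta$-signal]
Let $z_j=e^{i\omega_j}$, $1\le j\le N$, have a joint density proportional to $\prod_{i<j}|z_i-z_j|^\beta$. Independently, let the amplitudes $w_j=|a_j|^2$ have the Dirichlet distribution with all parameters $\beta/2$. A $\beta$-signal is
\[
C(t)=\sum_{j=1}^Nw_je^{i\omega_jt}=\int z^t\,d\mu(z),\qquad \mu=\sum_jw_j\delta_{z_j},\qquad t\in\mathbb Z .
\]
A \emph{typical frequency} is $\omega_J$, where $\Prob(J=j\mid\mu)=w_j$.
\end{definition}

For $\beta=2$ this is the autocorrelation function $\langle\Psi,U^t\Psi\rangle$ of a Haar unitary $U$ and a fixed unit vector $\Psi$. The values $\beta=1$ and $\beta=4$ describe systems with time reversal symmetry. Given the frequencies alone, $J$ is uniformly distributed.

We observe $C(t)$ for $|t|\le n$. In the notation of \cite{S} we have $n=2T$ and $W=\pi$, so the essential dimension is $2WT/\pi=n$. It equals the number of frequencies at the Heisenberg time $n=N$. We measure the closeness to this threshold by
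\[
R=\frac{N}{|n-N|+1}.
\]
Limits are taken along any sequence of pairs $(N,n)$ with $R\to\infty$. This includes $n=(1\pm\epsilon)N$ with $\epsilon\to0$ arbitrarily slowly, as well as $n=N-1$ and $n=N$.

\subsubsection*{Before the Threshold}

An \emph{estimator} is any rule that computes from the data a nonempty list $\mathcal L$ of at most $N$ complex numbers. Its error, on the scale of the mean spacing, is
\[
\Delta=N\min_{\zeta\in\mathcal L}|\zeta-z_J| .
\]
Filter diagonalization on the full band returns the $n$ eigenvalues $\zeta$ of
\begin{equation}\label{eq:GEP}
\bm U_Vx=\zeta\,\bm V^2x,\qquad (\bm U_V)_{sl}=C(l-s+1),\qquad \bm V^2_{sl}=C(l-s),\qquad 0\le s,l<n .
\end{equation}
These do not depend on which basis of filters of length $n$ is used. We write $\Delta_\FD$ for the error of this estimator.

\begin{theorem}\label{thm:before}
Consider a $\beta$-signal observed without noise, with $1\le n<N$. Let
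\[
\Xi=\prod_{j=N-n}^{N-1}\frac{G_j}{G_j'},
\]
where $G_j$ and $G'_j$ are independent Gamma variables of shapes $\beta j/2$ and $\beta j/2+1$.
\begin{enumerate}
\item[(a)] The mutual information between $\omega_J$ and the data equals $\frac2\beta\sum_{j=N-n}^{N-1}\frac1j$.
\item[(b)] Every estimator satisfies $\Prob(\Delta\le x)\le\Prob(\lambda\Xi\le x)+\lambda$ for all $x,\lambda>0$.
\item[(c)] If $n\ge N/2$ and $0<x<1$, then $\Prob(\Delta_\FD\le x)\ge\Prob(\Xi\le\lambda x)-\epsilon(\lambda)$. The function $\epsilon$ depends only on $\beta$, and $\epsilon(\lambda)\to0$ as $\lambda\to0$.
\item[(d)] As $R\to\infty$,
\[
\frac{\log\Delta_\FD+\frac2\beta\log R}{\sqrt{\frac4\beta\log R}}
\]
converges in distribution to a standard Gaussian. The same holds with $\Xi$ in place of $\Delta_\FD$.
\end{enumerate}
\end{theorem}

Thus $\Xi$ gives the law of the optimal error up to bounded factors. Close to the threshold, a typical frequency is resolved far below the mean spacing, although there are more frequencies than filters.

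\begin{corollary}\label{cor:threshold}
For noiseless $\beta$-signals with $N\to\infty$, estimators with $\Delta\to0$ in probability exist if and only if $\liminf n/N\ge1$.
\end{corollary}

\subsubsection*{After the Threshold}

For $n\ge N$, exact data determine all frequencies, and the question becomes one of stability. We measure it by two amplification factors. Both are of order one for a signal with a single frequency. Write $\|f\|^2=\int_{-\pi}^{\pi}|f(e^{i\theta})|^2\frac{d\theta}{2\pi}$.

The first factor describes the best filter that isolates $\omega_J$:
\[
\A_1=\sqrt n\,\min\{\|f\|:\ \deg f<n,\ f(z_j)=\delta_{jJ}\text{ for all }j\}.
\]
For an orthonormal basis of filters of length $n$, the \emph{detectability} of $\omega_J$ introduced in \cite[Chapter 5]{S} is $n/\A_1^2$.

The second factor describes the frequency itself. A real variation of all $2N$ parameters changes the signal by $\dot C(t)=\sum_j(\dot w_j+itw_j\dot\omega_j)e^{i\omega_jt}$. Set
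\[
\kappa_J=\sup\Big\{|\dot\omega_J|:\sum_{|t|\le n}|\dot C(t)|^2\le1\Big\},\qquad \A_2=n^{3/2}w_J\kappa_J .
\]
This $\kappa_J$ is the Cram\'er--Rao bound on the standard deviation per unit of white Gaussian noise. It is also the first-order sensitivity of the least squares fit.

\begin{theorem}\label{thm:after}
Consider a $\beta$-signal with $N\le n<2N$, and let $q\in\{1,2\}$. As $R\to\infty$,
\[
\frac{\log\A_q}{\log R}\longrightarrow\Big(q\sqrt{\frac2\beta}-1\Big)_+\qquad\text{in probability.}
\]
If $R$ stays bounded, or if $\beta>2q^2$, then $\A_q$ is bounded in probability, uniformly in $N$ and $n$.
\end{theorem}

For the three symmetry classes, the two theorems give the following, up to factors $R^{o(1)}$.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}
\hline
& $\beta=1$ & $\beta=2$ & $\beta=4$\\ \hline
Optimal error $\Delta$, for $n<N$ & $R^{-2}$ & $R^{-1}$ & $R^{-1/2}$\\ \hline
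Filter norm $\A_1$, for $n\ge N$ & $R^{\sqrt2-1}$ & $1$ & $1$\\ \hline
Noise amplification $\A_2$, for $n\ge N$ & $R^{2\sqrt2-1}$ & $R$ & $R^{\sqrt2-1}$\\ \hline
\end{tabular}
\end{center}

Without level repulsion there is no power law. Independent frequencies are the usual model for integrable systems.

\begin{theorem}\label{thm:poisson}
Let the $N$ frequencies be independent and uniform, with arbitrary positive amplitudes, and let $J$ be an independent uniform index. Let $n\ge N$, $q\in\{1,2\}$ and $R_*=\min(R,\sqrt N)$. As $R\to\infty$, we have $\log\A_q=R_*^{1+o(1)}$ in probability.
\end{theorem}

\subsection{Overview of the Detailed Exposition}

Section~\ref{sec:prelim} collects the tools. In Section~\ref{sec:before} we compute the posterior distribution of a typical frequency and prove Theorem~\ref{thm:before}. Section~\ref{sec:growth} determines how fast the characteristic polynomial of the spectrum grows away from a given point. Section~\ref{sec:after} shows that an optimal filter cannot avoid the peaks of this polynomial within about $R$ spacings, which gives Theorem~\ref{thm:after}. Theorem~\ref{thm:poisson} is proved at the end of that section.

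\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $\beta$ and on fixed exponents, but not on $N$ or $n$. The letter $K$ denotes a nonnegative random variable that is tight, uniformly in $N$ and $n$. It may change from line to line. ``With high probability'' means with probability tending to one. We put
\[
\chi(z)=\prod_{j=1}^N(1-\bar z_jz),\qquad \rho=1-\frac1N,\qquad \nu=\sqrt{\frac2\beta},\qquad I_r=\{\theta:|\theta|\le\min(\pi,r/N)\}.
\]

We use three classical inequalities. In the first two, $h$ is analytic in the unit disk with $\re h\ge0$ and $h(0)>0$.
\begin{itemize}
\item \emph{Kolmogorov.} On any circle $|z|=\varrho\le1$, the set where $|h|>\lambda h(0)$ has angular measure $O(1/\lambda)$.
\item \emph{Harnack.} Both $\re h$ and $|h|$ change by bounded factors over bounded hyperbolic distances.
\item \emph{Nikolskii.} If $s>0$ and $\deg P\le2N$, then $\max_{|z|=1}|P|^s\lesssim N\int|P(e^{i\theta})|^sd\theta$.
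\end{itemize}

We also need a window. For $r\ge1$ and an integer $A\ge1$, let $l=\lceil N/(Ar)\rceil$ and $F_r(z)=\big(\frac1l\sum_{i=0}^{l-1}z^i\big)^A$. Then $F_r(1)=1$ and, for $|\theta|\le\pi$,
\begin{equation}\label{eq:window}
\deg F_r<\frac Nr,\qquad |F_r(e^{i\theta})|\le\min\Big(1,\frac{\pi Ar}{N|\theta|}\Big)^A,\qquad |F_r(e^{i\theta})|\ge\frac12\ \text{ on }I_r .
\end{equation}
The last bound holds because, up to a phase, $F_r(e^{i\theta})$ is an average of exponentials $e^{it\theta}$ with $|t|\le N/2r$.

\subsection{Signals and Orthogonal Polynomials}

We refer to \cite{Simon} for the following standard material. The monic orthogonal polynomials of $\mu$ and their reversals $\Phi_k^*(z)=z^k\overline{\Phi_k(1/\bar z)}$ satisfy
\begin{equation}\label{eq:szego}
\Phi_{k+1}=z\Phi_k-\bar\alpha_k\Phi_k^*,\qquad \Phi^*_{k+1}=\Phi_k^*-\alpha_kz\Phi_k,\qquad\Phi_0=\Phi_0^*=1 .
\end{equation}
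The Verblunsky coefficients $\alpha_0,\dots,\alpha_{n-1}$ and the values $C(1),\dots,C(n)$ determine each other. The orthonormal polynomials are $\varphi_k=\Phi_k\prod_{j<k}(1-|\alpha_j|^2)^{-1/2}$. The eigenvalues of \eqref{eq:GEP} are the zeros of $\Phi_n$, since \eqref{eq:GEP} describes multiplication by $z$ modulo $\Phi_n$.

For $k<N$, the function $z\Phi_k/\Phi_k^*$ is a Blaschke product. At $z=e^{i\theta}$ we write it as $e^{i\Theta_k(\theta)}$, with $\Theta_k$ increasing. With $\gamma_k(\theta)=\alpha_ke^{i\Theta_k(\theta)}$, the recursion becomes
\begin{equation}\label{eq:prufer}
\Phi_{k+1}^*=\Phi_k^*\,(1-\gamma_k),\qquad \Theta_{k+1}=\Theta_k+\theta-2\arg(1-\gamma_k),\qquad\Theta_0=\theta .
\end{equation}

For $b>0$, let $\mathrm D(b)$ be the law on the unit disk with density $\frac b\pi(1-|\alpha|^2)^{b-1}$. Let $\mathrm D(0)$ be the uniform law on the circle.

\begin{theoremAlph}[Killip and Nenciu {\cite[Propositions 4.2 and B.2]{KN}}, see also \cite{KS,CMN}]\label{thm:KN}
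\leavevmode
\begin{enumerate}
\item[(i)] The coefficients $\alpha_0,\dots,\alpha_{N-1}$ of a $\beta$-signal are independent, and $\alpha_k$ has the law $\mathrm D(\beta(N-k-1)/2)$.
\item[(ii)] Suppose instead that \eqref{eq:szego} is run with independent $\alpha_k\sim\mathrm D(\beta(k+1)/2)$ for $k\le N-2$ and $\alpha_{N-1}\sim\mathrm D(0)$. Then $\Phi_N^*$ has the law of $\chi$.
\end{enumerate}
\end{theoremAlph}

Let $\F_k=\sigma(\alpha_0,\dots,\alpha_{k-1})$.

\begin{fact}\label{fact:moments}
In both models and for fixed $\theta$, the variable $\gamma_k(\theta)$ has the law of $\alpha_k$ and is independent of $\F_k$. If $\alpha\sim\mathrm D(b)$ with $b>0$, $b+t>0$ and $b+t+1+s>0$, then
\begin{equation}\label{eq:gauss}
\E\big[(1-|\alpha|^2)^t|1-\alpha|^s\big]=\frac{b\,\Gamma(b+t)\,\Gamma(b+t+1+s)}{\Gamma(b+t+1+s/2)^2}.
\end{equation}
\end{fact}

\begin{proof}
The first claim is the rotation invariance of $\alpha_k$. For the second, expand $(1-\alpha)^{s/2}$ in a power series. This gives $\frac b{b+t}\,{}_2F_1(-\frac s2,-\frac s2;b+t+1;1)$, which Gauss's formula evaluates.
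\end{proof}

\subsection{The View from a Typical Frequency}

Let $u$ be uniform on $[0,2\pi/N]$ and independent of everything else. Rotate all frequencies so that $\omega_J=u$, and denote the resulting law by $\Prob_*$. The next lemma transfers estimates at a fixed point to a typical frequency.

\begin{lemma}\label{lem:transfer}
Consider a $\beta$-signal, and let $\mathcal N$ be the number of frequencies in $[0,2\pi/N]$.
\begin{enumerate}
\item[(i)] We have $\E\mathcal N^2\lesssim1$. Every event $B$ that depends only on the set of frequencies satisfies $\Prob_*(B)\lesssim\Prob(B)^{1/2}$.
\item[(ii)] Under $\Prob_*$, the variable $\log|N\chi(1)/\chi'(z_J)|$ is tight.
\end{enumerate}
\end{lemma}

\begin{proof}
For $|\zeta|=1$ we have $|1-\rho\zeta|^2=(1-\rho)^2+\rho|1-\zeta|^2$. Hence
\begin{equation}\label{eq:smooth}
\log|1-\rho\zeta|=\log|1-\zeta|+\tfrac12\log\rho+c(\zeta),\qquad c(\zeta)=\tfrac12\log\Big(1+\frac1{\rho N^2|1-\zeta|^2}\Big)\ge0 .
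\end{equation}
With $D_j=\sum_{i\ne j}c(z_j\bar z_i)$, this gives
\begin{equation}\label{eq:Dj}
\log|\chi(\rho z_j)|=\log|\chi'(z_j)/N|+D_j+O(1).
\end{equation}
The sum of the left side over $j$ is $-\sum_{k\ge1}\frac{\rho^k}{k}|\sum_jz_j^k|^2\le0$. The normalizing constant of the ensemble is $\Gamma(1+\beta N/2)/\Gamma(1+\beta/2)^N$ \cite{KN}. Differentiating its logarithm in $\beta$ yields
\[
\E\log|\chi'(z_J)|=\frac{\Gamma'}{\Gamma}\Big(1+\frac{\beta N}2\Big)-\frac{\Gamma'}{\Gamma}\Big(1+\frac\beta2\Big)=\log N+O(1).
\]
Therefore $\E D_J\lesssim1$.

(i) By rotation invariance, the law of the set of frequencies under $\Prob_*$ has the density $\mathcal N$ with respect to its law under $\Prob$. Every other frequency within $2\pi/N$ of $\omega_J$ contributes at least a positive constant to $D_J$. Thus $\E\mathcal N^2=\E_*\mathcal N\lesssim1+\E D_J\lesssim1$. The second claim follows from the Cauchy--Schwarz inequality.

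(ii) We compare successively $|\chi'(z_J)|/N$, $|\chi(\rho z_J)|$, $|\chi(\rho)|$ and $|\chi(1)|$. The logarithm of the first ratio is tight by \eqref{eq:Dj}.

For the second, let $h(z)=\frac1N\sum_i\frac{z_i+z}{z_i-z}$, so that $\partial_\theta\log|\chi(\rho e^{i\theta})|=\frac N2\operatorname{Im}h(\rho e^{i\theta})$. By Harnack's inequality, the logarithm of the ratio is $O(|h(\rho)|)$. This is tight under $\Prob$ by Kolmogorov's inequality and rotation invariance.

By \eqref{eq:smooth}, the logarithm of the third ratio is $\sum_ic(\bar z_i)+O(1)$. The sum has the $\Prob$-mean $N\int c\,\frac{d\theta}{2\pi}\lesssim1$. Part (i) transfers the last two bounds to $\Prob_*$.
\end{proof}

\section{Accuracy before the Heisenberg Time}\label{sec:before}

In this section $n<N$, and the $\alpha_k$ are those of Theorem~\ref{thm:KN}(i).

\subsection{The Posterior of a Typical Frequency}

The posterior turns out to be the maximum entropy spectrum of the data.

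\begin{proposition}\label{prop:posterior}
Given the data, $\omega_J$ has the density $|\varphi_n(e^{i\theta})|^{-2}$ with respect to $d\theta/2\pi$. The variable $|\varphi_n(z_J)|^2$ has the law of $\Xi$.
\end{proposition}

\begin{proof}
The conditional law of $z_J$ is $\E[\mu\mid\F_n]$. By Geronimus' theorem \cite{Simon}, for $|z|<1$,
\[
\int\frac{\zeta+z}{\zeta-z}\,d\mu(\zeta)=\frac{1+zf_0}{1-zf_0},\qquad f_k=\frac{\alpha_k+zf_{k+1}}{1+\bar\alpha_kzf_{k+1}},\qquad f_{N-1}=\alpha_{N-1}.
\]
Multiply all $\alpha_k$ with $k\ge n$ by a number $v$ of modulus one. This preserves their joint law and replaces $f_n$ by $vf_n$. For fixed $z$, the resulting value of the integral extends analytically to $|v|\le1$. Its average over $|v|=1$ is therefore its value at $v=0$. That value belongs to the measure with coefficients $\alpha_0,\dots,\alpha_{n-1},0,0,\dots$, which is the Bernstein--Szeg\H{o} measure $|\varphi_n|^{-2}d\theta/2\pi$. This proves the first claim.

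By \eqref{eq:prufer},
\[
|\varphi_n(e^{i\theta})|^{-2}=\prod_{k<n}\frac{1-|\gamma_k(\theta)|^2}{|1-\gamma_k(\theta)|^2}.
\]
Let $|u|<\beta/2$. The first claim and Fact~\ref{fact:moments}, with $t=1+u$ and $s=-2t$, give
\begin{equation}\label{eq:mellin}
\E|\varphi_n(z_J)|^{-2u}=\int\E|\varphi_n(e^{i\theta})|^{-2-2u}\frac{d\theta}{2\pi}=\prod_{j=N-n}^{N-1}\frac{\Gamma(\beta j/2+1+u)\,\Gamma(\beta j/2-u)}{\Gamma(\beta j/2+1)\,\Gamma(\beta j/2)} .
\end{equation}
The right side is $\E\,\Xi^{-u}$.
\end{proof}

We identify $\Xi$ with $|\varphi_n(z_J)|^2$ from now on, and write $S_k=-\log|\varphi_k(z_J)|^2$. For $|u|\le\beta/4$, the logarithm of the $j$-th factor in \eqref{eq:mellin} is $\frac{2}{\beta j}(u+u^2)+O(u^2/j^2)$. Hence
\begin{equation}\label{eq:cumulant}
\log\E e^{uS_n}=\frac2\beta(u+u^2)\sum_{j=N-n}^{N-1}\frac1j+O(u^2),\qquad \sum_{j=N-n}^{N-1}\frac1j=\log R+O(1).
\end{equation}

\subsection{Derivations}

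\begin{proof}[Proof of Theorem~\ref{thm:before}]
(a) The frequency $\omega_J$ is uniformly distributed. By Proposition~\ref{prop:posterior} the mutual information is $\E S_n$. Differentiate \eqref{eq:cumulant} at $u=0$.

(b) A disk of radius $x/N$ meets the unit circle in an arc of length at most $2\pi x/N$. Given the data, the points of the circle within $x/N$ of $\mathcal L$ thus have normalized length at most $x$. Those among them at which the posterior density is at most $\lambda/x$ have posterior mass at most $\lambda$. Hence $\Prob(\Delta\le x,\ \Xi^{-1}\le\lambda/x)\le\lambda$.

(c) Let $\zeta_1,\dots,\zeta_n$ be the zeros of $\Phi_n$. They lie in the open disk. Write $P_\zeta(z)=(1-|\zeta|^2)/|z-\zeta|^2$. On the unit circle, the Christoffel--Darboux formula reads
\[
\sum_{i=1}^nP_{\zeta_i}(z)=|\varphi_n(z)|^{-2}\sum_{k<n}|\varphi_k(z)|^2 .
\]
By \eqref{eq:cumulant}, applied with $k$ in place of $n$, we have $\E|S_k|\lesssim1$ for $k<N/2$. Jensen's inequality bounds $\frac1N\sum_{k<n}e^{-S_k}$ from below by $\frac12e^{-\bar S}$, where $\bar S$ is the average of these $S_k$. Consequently
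\begin{equation}\label{eq:large}
\frac1N\sum_iP_{\zeta_i}(z_J)\ge\frac1{K\,\Xi}.
\end{equation}

We show that this sum can be large only if one $\zeta_i$ is close to $z_J$. Let $|z|=1$ and $d=|z-\zeta|$. If $d\ge1/N$, then $|z-\rho\zeta|\le2d$, and so $P_\zeta(z)\le4P_{\rho\zeta}(z)$. If $d<1/N$, then $P_\zeta(z)\le2/d$ and $P_{\rho\zeta}(z)\ge N/4$. With $h=\frac1N\sum_iP_{\rho\zeta_i}$ we obtain
\begin{equation}\label{eq:onezero}
\frac1N\sum_iP_{\zeta_i}(z_J)\le\frac{8\,h(z_J)}{\min(1,\Delta_\FD)} .
\end{equation}

It remains to see that $h(z_J)$ is tight. Divide the circle into $N$ equal arcs $I$. The function $h$ has mean at most one and changes by a bounded factor on each arc. So the set $\{h>y\}$ meets $O(N/y)$ arcs. We have $\E w_iw_j\lesssim N^{-2}$ for all $i,j$, and Lemma~\ref{lem:transfer}(i) then gives $\E\mu(I)^2\lesssim N^{-2}$. By the Cauchy--Schwarz inequality,
\[
\Prob(h(z_J)>y)=\E\,\mu(\{h>y\})\lesssim\Big(\frac Ny\Big)^{1/2}\Big(\sum_I\E\mu(I)^2\Big)^{1/2}\lesssim y^{-1/2}.
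\]
Now \eqref{eq:large} and \eqref{eq:onezero} yield $\min(1,\Delta_\FD)\le K\,\Xi$. This proves (c) with $\epsilon(\lambda)=\sup_{N,n}\Prob(K>1/\lambda)$.

(d) Insert $u=v(\frac4\beta\log R)^{-1/2}$, with $v$ fixed, into \eqref{eq:cumulant}. The moment generating function of the centered and scaled variable $S_n=-\log\Xi$ tends to $e^{v^2/2}$. This is the claim for $\Xi$. A fixed factor $\lambda$ is negligible on this scale. The claim for $\Delta_\FD$ follows from (b) and (c) by letting first $R\to\infty$ and then $\lambda\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
If $n\ge N$, the data determine $\Phi_N$, whose zeros are the $z_j$. If $n<N$ and $n/N\to1$, apply Theorem~\ref{thm:before}(d). If $\liminf n/N<1$, then along a subsequence $n<N$ and $R$ is bounded. There $\log\Xi$ is tight by \eqref{eq:cumulant}, and Theorem~\ref{thm:before}(b) excludes $\Delta\to0$.
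\end{proof}

\section{Local Growth of the Characteristic Polynomial}\label{sec:growth}

\subsection{Results}

For a $\beta$-signal, the largest value of $|\chi|$ within $r$ spacings of a fixed point is about $r^\nu$ times its value at that point. Define
\[
\tau(s)=\begin{cases}1+\nu^2s^2/4,& 0<s\le2/\nu,\\ \nu s,& s\ge2/\nu .\end{cases}
\]

\begin{proposition}\label{prop:upper}
Let $s,\delta>0$. There is a tight $K$ such that, simultaneously for all $r\ge1$,
\[
N\int_{I_r}\Big|\frac{\chi(e^{i\theta})}{\chi(1)}\Big|^sd\theta\le K\,r^{\tau(s)+\delta}.
\]
\end{proposition}

\begin{proposition}\label{prop:lower}
Fix $\delta>0$ and $0\le x_1<x_2\le1$, and let $r\to\infty$ with $r\le N$. With high probability there is a $\theta\in[x_1r/N,x_2r/N]$ such that $|\chi(e^{i\theta})|\ge r^{\nu-\delta}|\chi(1)|$.
\end{proposition}

\subsection{Derivations}

In this section the $\alpha_k$ are those of Theorem~\ref{thm:KN}(ii), and $\chi=\Phi_N^*$. Put
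\[
X_j(\theta)=\log|1-\gamma_j(\theta)|,\qquad L_k(\theta)=\sum_{j<k}X_j(\theta)=\log|\Phi_k^*(e^{i\theta})| .
\]
For fixed $\theta$, the $X_j(\theta)$ are independent and centered. Let $s>-1$ and $m_j(s)=\E e^{sX_j}$. By \eqref{eq:gauss},
\[
m_j(s)=1+\frac{s^2}{2\beta(j+1)}+O\big((j+1)^{-2}\big)\qquad(j\le N-2),
\]
and $m_{N-1}(s)$ is a finite constant. Hence
\begin{equation}\label{eq:onepoint}
\E e^{s(L_l(\theta)-L_k(\theta))}\asymp\Big(\frac{l+1}{k+1}\Big)^{s^2/2\beta},\qquad0\le k\le l\le N .
\end{equation}
Note that $s^2/2\beta=\nu^2s^2/4$.

\begin{lemma}\label{lem:coarse}
Let $1\le k\le N$.
\begin{enumerate}
\item[(i)] For $|\theta|\le\pi$ we have $\E(L_k(\theta)-L_k(0))^2\lesssim\log(2+k|\theta|)$.
\item[(ii)] Let $\lambda\ge1$. With probability $1-O(1/\lambda)$, we have $L_k(\theta)\le L_k(0)+2$ for all $|\theta|\le1/(\lambda k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The difference $\psi_j=\Theta_j(\theta)-\Theta_j(0)$ has the sign of $\theta$. Since $\arg(1-\gamma_j)$ is centered, \eqref{eq:prufer} gives $\E|\psi_j|=(j+1)|\theta|$. The variables $X_j(\theta)-X_j(0)$ are martingale differences. Expanding the logarithm, we find their conditional variances
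\[
\frac12\sum_{l\ge1}\frac{\E|\alpha_j|^{2l}}{l^2}\,|1-e^{il\psi_j}|^2 .
\]
For $j\le N-2$ we have
\[
\E|\alpha_j|^{2l}=\prod_{i=1}^l\frac i{i+\beta(j+1)/2}\lesssim \frac{l^{-\beta/2}}{j+1},\qquad |1-e^{il\psi_j}|^2\le4l\min(1,|\psi_j|).
\]
So the $j$-th variance is $O(\min(\frac1{j+1},|\theta|))$. The variance for $j=N-1$ is bounded. Summing over $j<k$ proves (i).

(ii) Let $P=\Phi_k^*$. Its zeros $a$ satisfy $|a|\ge1$. Its law is rotation invariant, because replacing $\alpha_j$ by $e^{i(j+1)\vartheta}\alpha_j$ turns $P(z)$ into $P(e^{i\vartheta}z)$. From $\log|1+\zeta|\le\re\zeta+|\zeta|^2/2$ we get
\[
\log\Big|\frac{P(z)}{P(1)}\Big|\le|z-1|\,\Big|\frac{P'(1)}{P(1)}\Big|+\frac{|z-1|^2}2\sum_a\frac1{|1-a|^2}.
\]
The function $k/2-zP'/P$ has nonnegative real part in the disk. By Kolmogorov's inequality, $|P'/P|\le\lambda k$ on the circle outside a set of length $O(1/\lambda)$.

Next, remove the arcs of length $2/(\lambda k)$ centered at the points $a/|a|$. On the rest of the circle, $\sum_a|z-a|^{-2}$ has integral $O(\lambda k^2)$. So this sum is at most $\lambda^2k^2$ outside a set of length $O(1/\lambda)$. By rotation invariance, the point $1$ avoids both exceptional sets with probability $1-O(1/\lambda)$.
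\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
We first prove the bound with the exponent $1+s^2/2\beta$, for any $s>0$. It suffices to treat dyadic $r$. Let $\eta>0$ be small and $\Lambda\ge2$. Put $\lambda=\Lambda r^\eta$ and $k=\lfloor N/(\lambda r)\rfloor$, so that $(N+1)/(k+1)\le2\lambda r$. Consider the three inequalities
\[
\sup_{I_r}L_k\le L_k(0)+2,\qquad N\int_{I_r}e^{s(L_N-L_k)}d\theta\le\lambda r(\lambda r)^{s^2/2\beta},\qquad e^{L_N(0)-L_k(0)}\ge\frac1\lambda .
\]
The first is trivial if $k=0$, and otherwise fails with probability $O(1/\lambda)$ by Lemma~\ref{lem:coarse}(ii). The second fails with probability $O(1/\lambda)$ by \eqref{eq:onepoint} and Markov's inequality. For $0<u<1$, the third fails with probability $O(\lambda^{-u}(\lambda r)^{u^2/2\beta})$. Since $r\le\lambda^{1/\eta}$, this is $O(\lambda^{-u/2})$ for a sufficiently small $u$.

Summing over dyadic $r$, all these inequalities hold together with probability $1-O(\Lambda^{-u/2})$. They imply
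\[
N\int_{I_r}|\chi/\chi(1)|^sd\theta\le e^{2s}\lambda^{1+s+s^2/2\beta}\,r^{1+s^2/2\beta}.
\]
For small $\eta$ this is the claimed bound, and it settles the case $s\le2/\nu$.

Now let $s_c=2/\nu$, so that $\tau(s_c)=2$. Choose the window \eqref{eq:window} with $As_c>2+\delta$. Nikolskii's inequality and a dyadic decomposition give
\[
\sup_{I_r}|\chi/\chi(1)|^{s_c}\lesssim N\int_{-\pi}^\pi|F_r\chi/\chi(1)|^{s_c}d\theta\le Kr^{2+\delta}.
\]
For $s>s_c$, we bound $|\chi/\chi(1)|^{s-s_c}$ by its supremum. The integral is then at most $Kr^{(2+\delta)s/s_c}$. Since $2s/s_c=\nu s$ and $\delta$ is arbitrary, the proof is complete.
\end{proof}

For the lower bound we need to know that the increments at two angles decouple.

\begin{lemma}\label{lem:two}
Fix $s>0$. Let $\vartheta=\theta-\theta'$ satisfy $0<|\vartheta|\le1$, and put $Y_j=e^{sX_j(\theta)+sX_j(\theta')}/m_j(s)^2$. There is a constant $c_0\ge1$ such that, for $c_0/|\vartheta|\le k\le N-1$,
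\[
\E\Big[\prod_{j=k}^{N-2}Y_j\ \Big|\ \F_k\Big]\le1+O\Big(\frac1{k|\vartheta|}\Big).
\]
\end{lemma}

\begin{proof}
Let $\psi_j=\Theta_j(\theta)-\Theta_j(\theta')$. Given $\F_j$, both $Y_j$ and $e^{i\psi_{j+1}}$ are bounded functions of $\alpha_j$, uniformly smooth on $|\alpha_j|\le\frac12$. We have $\E|\alpha_j|^2=\frac2{\beta j}+O(j^{-2})$ and $\E|\alpha_j|^4=O(j^{-2})$. Taylor expansion and rotation invariance give
\[
\E[Y_j\mid\F_j]=1+\frac{s^2}{\beta j}\cos\psi_j+O(j^{-2}),\qquad \E[Y_je^{i\psi_{j+1}}\mid\F_j]=e^{i\psi_j+i\vartheta}+O(j^{-1}).
\]
The oscillating term is absorbed by
\[
V_j=1+\frac{s^2}{\beta j}\re\frac{e^{i\psi_j}}{1-e^{i\vartheta}}=1+O\Big(\frac1{j|\vartheta|}\Big).
\]
Indeed, $1+\frac{e^{i\vartheta}}{1-e^{i\vartheta}}=\frac1{1-e^{i\vartheta}}$, and therefore $\E[Y_jV_{j+1}\mid\F_j]=V_j+O(j^{-2}|\vartheta|^{-1})$. For large $c_0$ we have $V_j\ge\frac12$ for all $j\ge k$. Iteration gives
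\[
\E\Big[V_{N-1}\prod_{j=k}^{N-2}Y_j\ \Big|\ \F_k\Big]\le V_k\exp\Big(O\Big(\frac1{k|\vartheta|}\Big)\Big),
\]
and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $I=[x_1r/N,x_2r/N]$ and $a=\lceil Nr^{-1}\log r\rceil$. Then $a|I|\to\infty$ and $\log(N/a)\sim\log r$. Fix $0<s<\sqrt{2\beta}$ with $s/\beta>\nu-\delta/3$, and fix $\sigma$ with $s^2/2\beta<\sigma<1$. Define
\[
\M_k(\theta)=\prod_{a\le j<k}\frac{e^{sX_j(\theta)}}{m_j(s)},\qquad\M=\M_{N-1}.
\]
Let $\mathcal K$ consist of $N-1$ and the numbers $a,2a,4a,\dots$ below it. For a fixed $\Lambda\ge1$, let $G(\theta)$ be the event that
\begin{align}
\M_k(\theta)&\le\Lambda(k/a)^\sigma\quad\text{for all }k\in\mathcal K,\label{eq:barrier}\\
L_N(\theta)-L_a(0)&\ge(s/\beta-\delta/3)\log r.\label{eq:high}
\end{align}
We estimate two moments of $Z=\frac1{|I|}\int_I\M(\theta)\mathbf 1_{G(\theta)}\,d\theta$.

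\emph{First moment.} Consider the probability measure $\M(\theta)\,d\Prob$. Choose $u>0$ with $(1+u)s^2/2\beta<\sigma$. By \eqref{eq:onepoint}, condition \eqref{eq:barrier} fails under this measure with probability at most
\[
\sum_{k\in\mathcal K}\Lambda^{-u}(k/a)^{-u\sigma}\,\E\M_k(\theta)^{1+u}\lesssim\Lambda^{-u}\sum_{k\in\mathcal K}(k/a)^{u((1+u)s^2/2\beta-\sigma)}\lesssim\Lambda^{-u}.
\]
For \eqref{eq:high}, write
\[
L_N(\theta)-L_a(0)=\big(L_a(\theta)-L_a(0)\big)+\big(L_{N-1}(\theta)-L_a(\theta)\big)+X_{N-1}(\theta).
\]
The change of measure does not affect the laws of the first and last terms. By Lemma~\ref{lem:coarse}(i), both are $o(\log r)$ in probability. By \eqref{eq:onepoint}, the middle term has an exponential moment of order $-v$ comparable to $(N/a)^{-sv/\beta+v^2/2\beta}$, for small $v>0$. Markov's inequality shows that it exceeds $(s/\beta-\delta/4)\log r$ with high probability. All of this is uniform in $\theta\in I$. Hence $\E Z\ge1-O(\Lambda^{-u})-o(1)$.

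\emph{Second moment.} Fix $B\ge c_0$. If $|\vartheta|=|\theta-\theta'|\ge B/a$, Lemma~\ref{lem:two} gives $\E\M(\theta)\M(\theta')\le1+O(1/B)$.

Otherwise let $k$ be the smallest element of $\mathcal K$ with $k|\vartheta|\ge c_0$, or $k=N-1$ if there is none. Then $k\lesssim a+1/|\vartheta|$. We bound $\M_k(\theta)$ by \eqref{eq:barrier}, apply Lemma~\ref{lem:two} to the factors with $j\ge k$, and use $\E\M_k(\theta')=1$. This gives
\[
\E\big[\M(\theta)\M(\theta')\mathbf 1_{G(\theta)}\big]\lesssim\Lambda\big(1+(a|\vartheta|)^{-\sigma}\big).
\]
Since $\sigma<1$, these pairs contribute $O(\Lambda B/(a|I|))=o(1)$ to $\E Z^2$. Letting $B\to\infty$, we get $\limsup\E Z^2\le1$.

Now $\Prob(Z>0)\ge(\E Z)^2/\E Z^2$, and $\Lambda$ is arbitrary. So with high probability some $\theta\in I$ satisfies \eqref{eq:high}. Finally, \eqref{eq:onepoint} with a small exponent shows that $L_N(0)-L_a(0)\le\frac\delta3\log r$ with high probability. Together these give $L_N(\theta)-L_N(0)\ge(\nu-\delta)\log r$.
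\end{proof}

\section{Stability after the Heisenberg Time}\label{sec:after}

In this section $N\le n<2N$ and $M=n-N+1$, so that $R=N/M\ge1$.

\subsection{An Extremal Problem for Filters}

Both amplification factors come from one extremal problem. Put
\[
E(z)=\frac{N\chi(z)}{\chi'(z_J)},\qquad Q_p(z)=\frac{E(z)^q\,p(z)}{N(z-z_J)} .
\]
Call a polynomial $p$ \emph{admissible} if $\deg p<qM$ and $|p(z_J)|=1$.

\begin{lemma}\label{lem:extremal}
For any distinct frequencies and positive amplitudes,
\[
\A_q=(n/N)^{q-1/2}\sqrt N\,\min_{p\text{ admissible}}\|Q_p\|,\qquad\text{and}\qquad\A_q\gtrsim1 .
\]
\end{lemma}

\begin{proof}
Up to a constant phase, the filters in the definition of $\A_1$ are exactly the $Q_p$ with $q=1$.

For $q=2$, a real linear functional of the data $(\dot C(t))_{|t|\le n}$ is given by a real trigonometric polynomial $g(\theta)=\sum_{|t|\le n}g_te^{it\theta}$. Its norm is $\|g\|$, and
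\[
\sum_tg_t\dot C(t)=\sum_j\big(\dot w_j\,g(\omega_j)+w_j\dot\omega_j\,g'(\omega_j)\big).
\]
By duality, $w_J\kappa_J$ is the least norm of a $g$ with $g(\omega_j)=0$ and $g'(\omega_j)=\delta_{jJ}$ for all $j$. Allowing complex $g$ does not lower the minimum, since we may take real parts. Up to a constant phase, the polynomials $Nz^ng$ are then exactly the $Q_p$ with $q=2$.

The lower bounds follow from $|f(z_J)|\le\sqrt n\,\|f\|$ and $|g'(\omega_J)|\le\sqrt2\,n^{3/2}\|g\|$.
\end{proof}

Since $\deg Q_p<4N$, we have
\begin{equation}\label{eq:sup}
\max_{|z|\le1}|Q_p(z)|\le2\sqrt N\,\|Q_p\| .
\end{equation}
Let $\tilde p$ be obtained from $p$ by reflecting its zeros out of the open disk, so that $|\tilde p|=|p|$ on the circle. Then $\|Q_{\tilde p}\|=\|Q_p\|$, and \eqref{eq:sup} also applies to $\tilde p$. For $0<|z|\le1$ and $0<\varrho<1$,
\begin{equation}\label{eq:outer}
|p(z)|\le|\tilde p(z)|,\qquad|z|^{qM}|p(1/\bar z)|\le|\tilde p(z)|,\qquad|\tilde p(z)|\le\varrho^{-qM}|\tilde p(\varrho z)| .
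\end{equation}
The first two inequalities hold because $\tilde p$ is outer. The third holds because each zero $a$ of $\tilde p$ satisfies $|z-a|\le|z-a/\varrho|$.

\subsection{Proof of Theorem~\ref{thm:after}}

The factors $\A_q$ are rotation invariant, so we may work under $\Prob_*$. Then $0\le\omega_J\le2\pi/N$. By Lemma~\ref{lem:transfer}, $\log|E(1)|$ is tight, and Propositions~\ref{prop:upper} and~\ref{prop:lower} remain valid.

\subsubsection*{Upper Bound}

Take $p(z)=F_R(z\bar z_J)$ with $2A>\tau(2q)+\delta$. It is admissible by \eqref{eq:window}. By \eqref{eq:sup}, the arc $|\theta-\omega_J|\le1/(4N)$ carries at most the fraction $1/\pi$ of $\|Q_p\|^2$. Outside this arc we have $N|e^{i\theta}-z_J|\asymp1+N|\theta|$. Proposition~\ref{prop:upper} with $s=2q$ gives
\[
\A_q^2\lesssim N\|Q_p\|^2\le K\sum_{r=1,2,4,\dots}r^{\tau(2q)+\delta-2}\min(1,R/r)^{2A}.
\]
If $\beta>2q^2$, then $q\nu<1$ and $\tau(2q)<2$, so the sum is bounded for small $\delta$. Otherwise $\tau(2q)=2q\nu\ge2$, and
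\begin{equation}\label{eq:upperA}
\A_q\le KR^{q\nu-1+\delta}.
\end{equation}
This proves the upper bound on the exponent and both statements on boundedness. Since $\A_q\gtrsim1$, it also completes the proof when $q\nu\le1$.

\subsubsection*{Lower Bound}

Let $q\nu>1$ and $R\to\infty$, and let $p$ be a minimizer in Lemma~\ref{lem:extremal}. The polynomial $p$ may place zeros at the peaks of $E$. We show that it can remove only boundedly many of them within $R^{1-\delta}$ spacings of $z_J$.

\emph{Step 1: a crude bound on $p$.} By \eqref{eq:sup} and \eqref{eq:upperA}, with high probability $|Q_{\tilde p}|\le R^{q\nu}$ on the closed disk. Let $\varrho=1-1/(2M)$, and consider the points $z$ with $|z|\le1$ and $|z-1|\le1/M$. The Poisson kernels at the points $\varrho z$ are all $O(M/(1+M^2\theta^2))$. Since $\chi$ is outer,
\[
\sup_z\Big|\log\Big|\frac{\chi(\varrho z)}{\chi(1)}\Big|\Big|\lesssim\int_{-\pi}^\pi\frac M{1+M^2\theta^2}\,\Big|\log\Big|\frac{\chi(e^{i\theta})}{\chi(1)}\Big|\Big|\,d\theta .
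\]
By Lemma~\ref{lem:coarse}(i), the right side has $\Prob$-mean $O(\sqrt{\log R})$. By Lemma~\ref{lem:transfer}, with high probability $|E(\varrho z)|\ge1/R$ for all these $z$. As $N|\varrho z-z_J|\lesssim R$, it follows that $|\tilde p(\varrho z)|\lesssim R^{q\nu+q+1}$. Put $B=q\nu+q+2$. Then \eqref{eq:outer} gives, with high probability,
\begin{equation}\label{eq:crude}
|p(z)|\le R^B\qquad\text{for all complex }z\text{ with }|z-1|\le\frac1{2M}.
\end{equation}

\emph{Step 2: reduction to bounded degree.} Fix $0<\delta<1$, and put $r=R^{1-\delta}$ and $d=\lceil B/\delta\rceil$. Let $P$ be the Taylor polynomial of $p$ at $1$ of degree $d$. Note that $r/N=R^{-\delta}/M$. By \eqref{eq:crude} and Cauchy's estimate,
\[
|p(z)-P(z)|\le2R^B(2R^{-\delta})^{d+1}=o(1)\qquad\text{for }|z-1|\le r/N .
\]
In particular $|P(z_J)|\ge\frac12$ for large $R$.

\emph{Step 3: one peak survives.} Apply Proposition~\ref{prop:lower} to the $d+1$ intervals
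\[
\Big[\frac{2l}{2d+2}\cdot\frac rN,\ \frac{2l+1}{2d+2}\cdot\frac rN\Big],\qquad0\le l\le d .
\]
With high probability each contains a $\theta_l$ with $|E(e^{i\theta_l})|\ge r^{\nu-2\delta}$. The points $e^{i\theta_l}$ are separated by a constant times $r/N$. Together with $z_J$, they lie within $r/N$ of $1$. Lagrange interpolation gives
\[
|P(z_J)|\lesssim\max_l|P(e^{i\theta_l})|,
\]
with a constant that depends only on $d$. Hence $|p(e^{i\theta_l})|\gtrsim1$ for some $l$. By \eqref{eq:sup},
\[
\A_q\gtrsim|Q_p(e^{i\theta_l})|\gtrsim r^{q(\nu-2\delta)-1}.
\]
Letting $\delta\to0$ completes the proof. \qed

\subsection{Independent Frequencies: Proof of Theorem~\ref{thm:poisson}}

Rotate so that $z_J=1$. The other $N-1$ points remain independent and uniform. We have
\[
Q_p=(N(z-1))^{q-1}f^qp,\qquad f(z)=\prod_{j\ne J}\frac{z-z_j}{1-z_j}.
\]
Thus $\log|f(z)|$ is a sum of independent copies of $Y(z)=\log|(z-\zeta)/(1-\zeta)|$, with $\zeta$ uniform on the circle. For $|z|\le2$,
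\begin{equation}\label{eq:Y}
\E Y(z)=\log_+|z|,\qquad\E\big[Y(z)^2e^{|Y(z)|/2}\big]\lesssim|z-1| .
\end{equation}
For the second bound, use $|Y|\le2|z-1|/|\zeta-1|$ where $|\zeta-1|>2|z-1|$. On the remaining arc, use $e^{|Y|}\le3|z-1|/\min(|\zeta-1|,|\zeta-z|)$.

\emph{Upper bound.} Let $r\ge4$ be dyadic and $s=r^{-1/2}$. By \eqref{eq:Y}, $\E|f(z)|^s\lesssim1$ for all $z$ within distance $1/N$ of the arc $e^{iI_r}$. This region has area $O(r/N^2)$. Since $|f|^s$ is subharmonic, $\E\sup_{I_r}|f|^s\lesssim r$. Markov's inequality and a union bound give $\sup_{I_r}|f|^s\le Kr^2$ for all such $r$. So, for any $\delta>0$ and with $x=1+N|\theta|$,
\[
\log|f(e^{i\theta})|\le Kx^{1/2+\delta}.
\]
Take $p=\prod_{l\ge1}F_{r_l}$ with $A=1$ and $r_l=Rl^{1+\delta}\sum_{i\ge1}i^{-1-\delta}$. All but finitely many factors equal one, and $\deg p<M$. Each factor is bounded by $1$, and by $1/e$ if $e\pi r_l\le N|\theta|$. Therefore, for some $c>0$,
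\[
\log\big(x\,|Q_p(e^{i\theta})|\big)\le Kx^{1/2+\delta}-c\,(x/R)^{1/(1+\delta)} .
\]
For small $\delta$, the right side is negative beyond $x=KR^{2+O(\delta)}$, and we always have $x\le1+\pi N$. So it is at most $KR_*^{1+O(\delta)}$. Since $N\int x^{-2}d\theta\lesssim1$, Lemma~\ref{lem:extremal} gives $\log\A_q\le KR_*^{1+O(\delta)}$.

\emph{Lower bound.} Let $p$ be a minimizer, $1\le\ell\le N/2$ and $\varrho=1-\ell/N$. By \eqref{eq:outer}, $|\tilde p(\varrho)|\ge\varrho^{qM}\ge e^{-2q\ell/R}$. Evaluating $Q_{\tilde p}$ at $\varrho$ and using \eqref{eq:sup} gives
\begin{equation}\label{eq:poislow}
\log(2\A_q)\ge q\big(\log|f(\varrho)|-2\ell/R\big).
\end{equation}
The variables $Y(\varrho)$ are centered, with covariances $\frac12\sum_{k\ge1}(1-\varrho^k)(1-\varrho'^k)/k^2$, where $1-\varrho^k\asymp\min(1,k\ell/N)$. Put $\xi_\ell=\ell^{-1/2}\log|f(1-\ell/N)|$. It follows that
\[
\E\xi_\ell^2\asymp1,\qquad|\E\xi_\ell\xi_{\ell'}|\lesssim\sqrt{\ell'/\ell}\,\log(2\ell/\ell')\quad\text{for }\ell'\le\ell .
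\]
Fix an integer $d$ and a number $\Lambda\ge16$, and let $\ell_i=\Lambda^{-i}R_*^2$ for $1\le i\le d$. By \eqref{eq:Y}, Lyapunov's condition holds. Every limit point of $(\xi_{\ell_1},\dots,\xi_{\ell_d})$ is thus a centered Gaussian vector. Its variances are bounded below, and its correlations are $O(\Lambda^{-1/2}\log\Lambda)$.

Choose first $d$ and then $\Lambda$ large. The limiting probability that some $\xi_{\ell_i}$ exceeds $1$ is then as close to one as we wish. On this event, \eqref{eq:poislow} and $2\ell_i/R\le\frac12\sqrt{\ell_i}$ give $\log(2\A_q)\ge\frac12\Lambda^{-d/2}R_*$. \qed

\section{Conclusion and Outlook}

For the circular ensembles, the essential dimension $2WT/\pi$ is the true threshold for determining a typical frequency. No method does so earlier, and filter diagonalization on the full band is optimal as the threshold is approached from below.

The density fixes the position of the transition, and the level statistics fix its form. For equally spaced frequencies with equal amplitudes it is a jump: $C(t)=0$ for $0<|t|<N$, while $|E|\le2$ on the circle makes $\A_q$ bounded already at $n=N$. For chaotic spectra it follows the power laws of Theorems~\ref{thm:before} and~\ref{thm:after}. For independent frequencies, the cost of approaching it from above is exponential.

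Our results leave several questions open. They describe a typical frequency, not the worst one. After the threshold they are of first order in the noise, so they do not describe how a fixed noise level rounds off the transition. We also expect the same exponents for other chaotic Hamiltonians and for prolate filters on a narrow band, but we have not proved this.

\begin{thebibliography}{99}

\bibitem{S} T. Stroschein, \emph{Prolate spheroidal wave functions and the accuracy and dimensionality of spectral analysis}, arXiv:2409.16584 (2024).

\bibitem{SCR} T. Stroschein, D. Castaldo and M. Reiher, \emph{Ground and excited-state energies with analytic errors and short time evolution on a quantum computer}, arXiv:2507.15148 (2025).

\bibitem{SR} T. Stroschein and M. Reiher, \emph{After 100 years of quantum mechanics: toward a constructive observation-centered perspective}, arXiv:2604.11814 (2026).

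\bibitem{MT} V. A. Mandelshtam and H. S. Taylor, \emph{Harmonic inversion of time signals and its applications}, J. Chem. Phys. 107 (1997).

\bibitem{Main} J. Main, \emph{Use of harmonic inversion techniques in semiclassical quantization and analysis of quantum spectra}, Phys. Rep. 316 (1999).

\bibitem{Moitra} A. Moitra, \emph{Super-resolution, extremal functions and the condition number of Vandermonde matrices}, Proc. STOC (2015).

\bibitem{BGY} D. Batenkov, G. Goldman and Y. Yomdin, \emph{Super-resolution of near-colliding point sources}, Inf. Inference 10 (2021).

\bibitem{BB} G. Ben Arous and P. Bourgade, \emph{Extreme gaps between eigenvalues of random matrices}, Ann. Probab. 41 (2013).

\bibitem{BY} D. Batenkov and Y. Yomdin, \emph{On the accuracy of solving confluent Prony systems}, SIAM J. Appl. Math. 73 (2013).

\bibitem{Ku} A. B. J. Kuijlaars, \emph{Which eigenvalues are found by the Lanczos method?}, SIAM J. Matrix Anal. Appl. 22 (2000).

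\bibitem{HKV} S. Helsen, A. B. J. Kuijlaars and M. Van Barel, \emph{Convergence of the isometric Arnoldi process}, SIAM J. Matrix Anal. Appl. 26 (2005).

\bibitem{Gh} S. Ghosh, \emph{Determinantal processes and completeness of random exponentials: the critical case}, Probab. Theory Related Fields 163 (2015).

\bibitem{Bu} A. I. Bufetov, \emph{The sine-process has excess one}, arXiv:1912.13454 (2019).

\bibitem{KN} R. Killip and I. Nenciu, \emph{Matrix models for circular ensembles}, Int. Math. Res. Not. 2004, no. 50.

\bibitem{KS} R. Killip and M. Stoiciu, \emph{Eigenvalue statistics for CMV matrices: from Poisson to clock via random matrix ensembles}, Duke Math. J. 146 (2009).

\bibitem{BNR} P. Bourgade, A. Nikeghbali and A. Rouault, \emph{Circular Jacobi ensembles and deformed Verblunsky coefficients}, Int. Math. Res. Not. 2009, no. 23.

\bibitem{VV} B. Valk\'o and B. Vir\'ag, \emph{Palm measures for Dirac operators and the Sine$_\beta$ process}, Stochastic Process. Appl. 163 (2023).

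\bibitem{CN} R. Chhaibi and J. Najnudel, \emph{On the circle, $GMC^\gamma=\varprojlim C\beta E_n$ for $\gamma=\sqrt{2/\beta}$, $(\gamma\le1)$}, arXiv:1904.00578 (2019).

\bibitem{BFS} J. Breuer, P. J. Forrester and U. Smilansky, \emph{Random discrete Schr\"odinger operators from random matrix theory}, J. Phys. A 40 (2007).

\bibitem{FHK} Y. V. Fyodorov, G. A. Hiary and J. P. Keating, \emph{Freezing transition, characteristic polynomials of random matrices, and the Riemann zeta function}, Phys. Rev. Lett. 108 (2012).

\bibitem{ABB} L.-P. Arguin, D. Belius and P. Bourgade, \emph{Maximum of the characteristic polynomial of random unitary matrices}, Comm. Math. Phys. 349 (2017).

\bibitem{CMN} R. Chhaibi, T. Madaule and J. Najnudel, \emph{On the maximum of the C$\beta$E field}, Duke Math. J. 167 (2018).

\bibitem{HP} D. Holcomb and E. Paquette, \emph{The maximum deviation of the Sine$_\beta$ counting process}, Electron. Commun. Probab. 23 (2018).

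\bibitem{Be} N. Berestycki, \emph{An elementary approach to Gaussian multiplicative chaos}, Electron. Commun. Probab. 22 (2017).

\bibitem{Simon} B. Simon, \emph{Orthogonal Polynomials on the Unit Circle, Part 1: Classical Theory}, American Mathematical Society (2005).

\end{thebibliography}

\end{document}
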